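# Optimal Exponents for GENEPART under SETH: Two Classes, or Classes of Equal Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The GENEPART problem of Mumey, Showe and Showe asks for a partition of $n$ samples into $k$ classes of size at least $s$, together with $p$ of $m$ genes that show few color changes when sorted. We study how fast it can be solved exactly. Fix $k$ and a rational $\alpha=s/n$. Up to polynomial factors, let $\beta^n$ be the number of partitions in which $k-1$ classes have exactly the minimum size. Assuming the randomized Strong Exponential Time Hypothesis (SETH), we prove that no algorithm runs in time $\beta^{(1-\varepsilon)n}m^{O(1)}$, even on data without ties. For classes of equal size $\beta=k$, so the exponent of exhaustive search is optimal. We also give a randomized algorithm running in time $\beta^{(1+\varepsilon)n}m^{O(1)}$. It applies to two classes, and to any fixed $k$ when only the full color criterion is scored. When $k\ge3$, $\alpha<1/k$ and both criteria are scored, we prove only the lower bound.

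## INTRODUCTION

Exhaustive search can be beaten for many partitioning problems. Inclusion-exclusion minimizes a sum of bounded class costs in about $2^n$ steps for every $k$ [3]. The method of Williams [12] solves minimum bisection in $O(1.74^n)$ steps, and it extends to 2-means clustering [1]. Random contraction [7] finds a minimum $k$-cut in about $n^k$ steps [5]. The closest result to our algorithm is due to Beideman, Chandrasekaran and Xu [2], who find a minimum $k$-cut with classes of a *constant* minimum size $s$ with probability $\Omega(n^{-2(k-1)s-1})$. For GENEPART, Mumey, Showe and Showe [11] run branch-and-bound on a tree with $\Theta(k^n)$ leaves and sketch an NP-completeness proof. We do not rely on that sketch. It starts from the problem of finding a spanning balanced biclique, which can be solved in polynomial time from the components of the complement graph.

We show that the base $k$ can be lowered at best to $\beta$, assuming SETH, and that $\beta$ is attained for two classes and for equal classes. For example, with two classes the optimal base is $2$ when $s=n/2$, about $1.755$ when $s=n/4$, and about $1.384$ when $s=n/10$. In the last two cases almost all of the $2^n$ colorings are feasible.

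A tight reduction can afford only $o(n)$ extra samples. The difficulty is that a gene must order *all* the samples, so it cannot inspect a few and ignore the rest. We list the rest in random order and treat their contribution as noise. After averaging over this noise, gene selection leaves polynomially small interactions of every fixed order. For $k\ge3$ the black and white criterion does so as well. We assemble an arbitrary polynomial of bounded degree from these interactions.

We first define the problem and state the results. We then describe the algorithm and give the reduction, whose ingredients are proved in the two sections that follow it. We close with the questions that remain.

## DEFINITIONS

We identify a gene with the order in which it sorts the samples. Our hard instances have no ties, and our algorithm accepts any fixed way of breaking them. Given a partition $P=\{P_1,\dots,P_k\}$, the members of $P_c$ have *color* $c$. Let $\partial_c(g,P)$ count the adjacent pairs of gene $g$ with exactly one member in $P_c$. The color change and the black and white (B&W) change of [11] are

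$$\mathrm{cc}(g,P)=\tfrac12\sum_c\partial_c(g,P),\qquad \mathrm{bw}(g,P)=\min_c\partial_c(g,P).$$

Throughout, $k\ge2$ and the rational $\alpha\in(0,1/k]$ are fixed, $s=\alpha n$ is an integer, and $n$ is large. Put

$$\omega=1-(k-1)\alpha,\qquad x=(\alpha,\dots,\alpha,\omega),\qquad \beta=\prod_{c=1}^k x_c^{-x_c}.$$

A partition is *feasible* if every class has at least $s$ members. It is *extreme* if its class sizes are $x_1n,\dots,x_kn$.

We use SETH [6] in its randomized form: for every $\delta>0$ there is a $\kappa$ such that no bounded-error algorithm decides $\kappa$-SAT on $\nu$ variables in time $O(2^{(1-\delta)\nu})$.

## GENEPART OPTIMIZATION PROBLEM

**Input:** $m$ genes on $n$ samples, and a number $p$ with $1\le p\le m$.

**Output:** A feasible partition $P$ and a set $G$ of $p$ genes minimizing $\sum_{g\in G}\big(\mathrm{cc}(g,P)+\mathrm{bw}(g,P)\big)$.

We write COLORPART for the same problem without the bw term. When $k=2$ we have $\mathrm{bw}=\mathrm{cc}$, so the two problems have the same solutions.

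**Theorem 1:** Assume SETH and let $0<\varepsilon<1$. No bounded-error algorithm solves GENEPART, or COLORPART, in time $\beta^{(1-\varepsilon)n}m^{O(1)}$, even without ties. For $k\ge3$, the bound for GENEPART holds even when $p=m$.

**Theorem 2:** For every $\varepsilon>0$, a bounded-error algorithm solves COLORPART in time $\beta^{(1+\varepsilon)n}m^{O(1)}$. The exponent of $m$ depends on $k$, $\alpha$ and $\varepsilon$.

Under SETH, then, $\beta$ is always the optimal base for COLORPART. It is the optimal base for GENEPART when $k=2$, by Theorem 2, and when $\alpha=1/k$, by exhaustive search.

## ALGORITHM

The algorithm merges samples into *blocks*, following Karger's contraction method [7]. A merge is weighted by the chance that a random reference coloring respects it. Similar weights were used for hypergraph cuts in [4, 2]. Here the reference is repeatedly adjusted so that it stays nearly extreme.

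Let $\Pi$ be a division of the samples into blocks, and let $0<\lambda\le1$. The *reference coloring* colors the blocks independently. Block $B$ receives each color $c<k$ with probability

$$a_B=\frac{\lambda^{|B|}}{1+(k-1)\lambda^{|B|}},$$

and receives color $k$ otherwise. Define

$$Z(\Pi,\lambda)=\lambda^{-(k-1)s}\prod_{B\in\Pi}\big(1+(k-1)\lambda^{|B|}\big).$$

For a pair $e$ of samples in different blocks, let $q_e\ge1/k^2$ be the probability that they receive the same color. Let $\Pi/e$ be the result of merging their blocks. Direct calculation gives

$$Z(\Pi/e,\lambda)=q_e\,Z(\Pi,\lambda),\qquad \frac{d\log Z}{d\log\lambda}=(k-1)\Big(\sum_B|B|a_B-s\Big).\tag{1}$$

Fix a small rational $\delta>0$ and put $L=\lfloor\delta^3n/(12k^3)\rfloor$.

**Contraction Trial**

```
1. Π = { singletons }
2. repeat {                                   // one round
     λ = minimizer of Z(Π, ·) on (0,1]
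     if (λ > 1-δ OR |Π| ≤ 2δn) go to 3
     choose a gene g uniformly at random
     do L times {
       E = adjacent pairs of g that join different blocks
       choose e in E with probability proportional to q_e
       Π = Π/e
     }
   }
3. color each block uniformly at random and return the coloring
```

Fix an optimal solution $(P^*,G^*)$ of COLORPART. Call $\Pi$ *correct* if every block lies inside a class of $P^*$.

**Lemma 1:** Suppose that $\Pi$ is correct at the start of a round and that the exit test fails. Then some gene $g$ has the following property. Before each of the $L$ merges, if $\Pi$ is still correct, at least $(1-\delta)\sum_{e\in E}q_e$ pairs of $E$ lie inside classes of $P^*$.

**Proof:** Since $\lambda\le1-\delta$, a block of any size satisfies $|B|a_B\le|B|e^{-\delta|B|}\le1/\delta$. Let $X$ be the reference coloring at the start of the round. The minimizer $\lambda$ is interior, so by (1) each class $c<k$ of $X$ has expected size $s$. The variance of that size is at most $\sum_B|B|^2a_B\le n/\delta$.

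Thus $X$ can be made extreme by recoloring $O(\sqrt n)$ samples in expectation. Each recoloring changes cc by at most $2$. By the optimality of $P^*$ for $G^*$, some $g\in G^*$ satisfies

$$\mathrm{cc}(g,P^*)\le\mathbb E\,\mathrm{cc}(g,X)+O(\sqrt n).$$

When $B$ and $B'$ are merged, couple the old and new reference colorings to agree on all other blocks. A sample changes color only if its old or new color differs from $k$. The expected number of changes is therefore at most $3k/\delta$, and $\mathbb E\,\mathrm{cc}(g,X)$ moves by at most $6k/\delta$. So throughout the round the current reference coloring satisfies

$$\mathrm{cc}(g,P^*)\le\mathbb E\,\mathrm{cc}(g,X)+6kL/\delta+O(\sqrt n)\le \mathbb E\,\mathrm{cc}(g,X)+\delta^2n/k^2.$$

Suppose $\Pi$ is correct and $u$ pairs of $E$ lie inside classes of $P^*$. Then $\mathrm{cc}(g,P^*)=|E|-u$ and $\mathbb E\,\mathrm{cc}(g,X)=|E|-\sum q_e$. Hence $u\ge\sum q_e-\delta^2n/k^2$. The gene visits every block, so $|E|\ge|\Pi|-1\ge\delta n$. This gives $\sum q_e\ge\delta n/k^2$, and the claim follows. ∎

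**Proof of Theorem 2:** Let $Y=1/Z(\Pi,\lambda)$ if $\Pi$ is correct, and $Y=0$ otherwise. For singletons $Z(\Pi,\alpha/\omega)=\beta^n$, so initially $Y\ge\beta^{-n}$. Minimizing over $\lambda$ never decreases $Y$.

With probability at least $1/m$, a round uses the gene of Lemma 1. A merge then picks $e$ with probability $q_e/\sum q_{e'}$. If $e$ lies inside a class of $P^*$, this multiplies $Y$ by $1/q_e$. So each merge multiplies $Y$, in conditional expectation, by at least $1-\delta$. There are at most $n/L$ rounds, and therefore on exit

$$\mathbb E\,Y\ge\beta^{-n}(1-\delta)^n m^{-n/L}.$$

If the exit occurs with $\lambda>1-\delta$, then $Z\ge\prod_Bk\lambda^{|B|}\ge k^{|\Pi|}(1-\delta)^n$. If it occurs with $|\Pi|\le2\delta n$, then $Z\ge1\ge k^{|\Pi|-2\delta n}$. From a correct $\Pi$, step 3 returns $P^*$ with probability at least $k^{-|\Pi|}$. One trial therefore returns $P^*$ with probability at least

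$$\beta^{-n}(1-\delta)^{2n}k^{-2\delta n}m^{-n/L}.$$

Here $n/L=O(1)$. We choose $\delta$ small and repeat the trial. For each feasible output we select its $p$ best genes, and we keep the best solution seen.

The derivative in (1) is increasing in $\lambda$. The exit test can thus be made exactly, and $\lambda$ can be found by bisection. Polynomially many bits of precision change the success probability by less than half. ∎

## COMPUTATIONAL COMPLEXITY

Put $\mu=n(1-\sum_cx_c^2)$, $H=\lceil n^{2/3}\rceil$ and $\tau=\lfloor\mu\rfloor+2H$. We treat two gene scores in parallel:

- **Setting A** ($k\ge2$): $\varphi(g,P)=\min(\mathrm{cc}(g,P),\tau)$.
- **Setting B** ($k\ge3$): $\varphi(g,P)=\mathrm{cc}(g,P)+\mathrm{bw}(g,P)$.

Let $F(P)=\sum_g\varphi(g,P)$, summed over all $m$ genes. In setting B, minimizing $F$ over feasible partitions is GENEPART with $p=m$. Setting A captures gene selection.

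**Lemma 2:** In setting A there is a $p\in\{1,\dots,m\}$ for which every optimal COLORPART partition minimizes $F$.

**Proof:** For all $P$ and all $G$ of size $p$ we have $\sum_{g\in G}\mathrm{cc}(g,P)\ge F(P)-(m-p)\tau$. Let $P^*$ minimize $F$ and put $G^*=\{g:\mathrm{cc}(g,P^*)\le\tau\}$. Equality holds for $(P^*,G^*)$, so $p=|G^*|$ works. If $G^*$ is empty, then $F$ is identically $m\tau$ on feasible partitions and any $p$ works. ∎

Our instances have $N$ *free* samples and $h$ *anchors*, so that $n=N+h$. Both numbers are multiples of the denominator of $\alpha$, and $h=N^{3/4}+O(1)$. The anchors are divided into sets $A_1,\dots,A_k$ with $|A_c|=x_ch$. They are ordinary samples, and the input places no constraint on their colors.

**Theorem 3:** Fix $d\ge1$ and either setting. Let $f$ be a polynomial of degree at most $d$ in the indicators "free sample $i$ has color $c$", with integer coefficients of absolute value $N^{O(1)}$. In randomized polynomial time we can construct $n^{O(1)}$ genes for which the following holds with probability $1-o(1)$. Every feasible partition minimizing $F$ can be numbered so that $A_c\subseteq P_c$ for all $c$. Its coloring of the free samples then has class sizes $x_1N,\dots,x_kN$, and it minimizes $f$ among colorings with those sizes.

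We prove this in the next two sections. Theorem 1 follows from it by the usual grouping of variables, as in [9].

**Proof of Theorem 1:** By Stirling's formula there are constants $\ell$ and $t\ge(1-\varepsilon/2)\ell\log_2\beta$ such that at least $2^t$ words in $\{1,\dots,k\}^\ell$ have letter counts $x_1\ell,\dots,x_k\ell$. Fix a decoding map $\{1,\dots,k\}^\ell\to\{0,1\}^t$ that is already onto when restricted to these words.

Take a $\kappa$-SAT formula on $\nu$ variables with no repeated clauses, padded so that $t$ divides $\nu$. Represent each group of $t$ variables by $\ell$ free samples, so that $N=\ell\nu/t$. Let $f$ count the clauses violated by the decoded assignment. Its degree is at most $\kappa\ell$. Its minimum over colorings with class sizes $x_cN$ is zero exactly when the formula is satisfiable.

Apply Theorem 3. For GENEPART with $k\ge3$, use setting B and $p=m$. For COLORPART, and for GENEPART with $k=2$, use setting A and try every $p$, as Lemma 2 permits. Decode each partition returned and test it against the formula.

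Since $n=N+o(N)$, an algorithm with running time $\beta^{(1-\varepsilon)n}m^{O(1)}$ would decide $\kappa$-SAT in time

$$2^{\frac{1-\varepsilon}{1-\varepsilon/2}\nu+o(\nu)}$$

for every $\kappa$. This contradicts SETH. ∎

## STATISTICS OF RANDOM GENES

We narrow down the optimal partition through five nested families:

- $\mathcal P_0$ contains the feasible partitions.
- $\mathcal P_1$ contains the extreme partitions.
- $\mathcal P_2$ also requires each member of each $A_c$ to lie in a class of size $x_cn$.
- $\mathcal P_3$ also requires a numbering of the classes with $A_c\subseteq P_c$ for all $c$.
- $\mathcal P_4$ contains the members of $\mathcal P_3$ that minimize $f$ under this numbering.

The *value* of $P$ under a distribution on genes is $\mathbb E_g\,\varphi(g,P)$. A distribution *enforces* $\mathcal P_i$ if it meets three conditions:

1. It can be sampled in polynomial time, up to exponentially small error.
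2. Every value on $\mathcal P_{i-1}\setminus\mathcal P_i$ exceeds every value on $\mathcal P_i$ by at least $n^{-O(1)}$.
3. If $i\le3$, the value is constant on $\mathcal P_i$.

We use the bounded differences inequality for permutations [10]. If exchanging two entries changes a function of a uniformly random order of at most $n$ objects by $O(1)$, then the function deviates from its mean by $t$ or more with probability at most $2e^{-\Omega(t^2/n)}$.

In particular, take a random linear or cyclic order of $n'\le n$ samples with color proportions $y_c$. Except with probability $e^{-n^{\Omega(1)}}$, for all $a$ and $c$, color $a$ is immediately followed by color $c$ in $n'y_ay_c+O(n^{0.6})$ places. We call such orders *typical*. For $n'=n$ they satisfy

$$\mathrm{cc}=n\Big(1-\sum_c y_c^2\Big)+O(n^{0.6}),\qquad\partial_c=2ny_c(1-y_c)+O(n^{0.6}).\tag{2}$$

Atypical orders contribute less than any inverse polynomial to the expectations below. This remains true after conditioning on an event of probability $n^{-O(1)}$.

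If $\alpha=1/k$ then $\mathcal P_0=\mathcal P_1=\mathcal P_2$, and the uniform distribution serves for both of the next two lemmas. In their proofs we assume $\alpha<1/k$.

**Lemma 3:** The uniform distribution enforces $\mathcal P_1$.

**Proof:** The value depends only on the class sizes $n_c=y_cn$, and $\mathbb E\,\mathrm{cc}=n-\sum n_c^2/n$ exactly. By strict convexity, the integer $\sum n_c^2$ attains its maximum over feasible sizes only at the extreme ones. So $\mathbb E\,\mathrm{cc}=\mu$ on $\mathcal P_1$, and $\mathbb E\,\mathrm{cc}\ge\mu+1/n$ for every other feasible $P$.

Consider setting A. If $\mathbb E\,\mathrm{cc}\le\mu+H$, truncation affects no typical order. Otherwise the value is at least $\mu+H/2$. Either way we have the required gap.

In setting B, let $P_k$ be a largest class. Suppose first that $y_k\le(\omega+1/k)/2$. Then $y$ is at a constant distance from every extreme size vector, so $\mathbb E\,\mathrm{cc}\ge\mu+\Omega(n)$. By (2), $\mathbb E\,\mathrm{bw}\ge2n\alpha(1-\alpha)-o(n)$, which is within $o(n)$ of its value on $\mathcal P_1$. The gap is $\Omega(n)$.

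Suppose next that $y_k>(\omega+1/k)/2$. It is enough to show that $\mathbb E\,\mathrm{bw}$ is at least its value on $\mathcal P_1$, up to the contribution of atypical orders. For a smallest class $c$,

$$y_k(1-y_k)-y_c(1-y_c)=(y_k-y_c)(1-y_k-y_c)=\Omega(1),$$

because $k\ge3$. Hence $\mathrm{bw}(g,P)=\min_{c<k}\partial_c(g,P)$ for typical $g$.

Form an extreme partition $P'$ by keeping a random $s$-subset of each $P_c$ with $c<k$ and moving the other samples to class $k$. Fix a typical $g$, and let $t_c$ count its adjacent pairs inside $P_c$. For $c<k$,

$$\mathbb E_{P'}\,\partial_c(g,P')-\partial_c(g,P)=\frac{n_c-s}{n_c}\left(\frac{2s\,t_c}{n_c-1}-\partial_c(g,P)\right).$$

The expression in parentheses is $2ny_c(\alpha+y_c-1)+o(n)$. It is negative since $y_c\le1/2$ and $\alpha<1/3$. Therefore

$$\mathbb E_{P'}\,\mathrm{bw}(g,P')\le\min_{c<k}\mathbb E_{P'}\,\partial_c(g,P')\le\mathrm{bw}(g,P).$$

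Averaging over $g$ finishes the proof. ∎

**Lemma 4:** Some distribution enforces $\mathcal P_2$.

**Proof:** For $P\in\mathcal P_1$, let $M(i)$ be the expected score of a random order beginning with sample $i$. By symmetry it takes one of two values, $M_{\rm small}$ or $M_{\rm big}$, according to the size of the class of $i$. Neither depends on $P$. We claim that $M_{\rm big}-M_{\rm small}\ge\omega-\alpha-o(1)$.

Generate the order by cutting a random cyclic order just before $i$. Fix a typical cyclic order, so that truncation plays no role. The cut lowers cc by $1$ exactly when $i$ and its predecessor differ in color. Averaged over $i\in P_c$, the drop is $1-x_c+o(1)$. This proves the claim in setting A.

In setting B, let $J$ be the set of colors minimizing the cyclic $\partial_c$. Since $\alpha<\omega\le1-2\alpha$, (2) shows that $J$ omits the big class. The cut lowers bw by $1$ if the removed pair has exactly one member in some class of $J$. Otherwise it leaves bw unchanged. The average drop over $P_c$ is $1-\alpha+o(1)$ for $c\in J$, and $|J|\alpha+o(1)$ for $c\notin J$. As $|J|\alpha\le1-\alpha$, the drop for each small class is at least the drop for the big class, up to $o(1)$. The claim follows.

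Now choose the first sample with weight $2$ on $A_1\cup\dots\cup A_{k-1}$, weight $0$ on $A_k$, and weight $1$ elsewhere. Order the remaining samples uniformly. Up to normalization, the value is

$$\sum_iM(i)+\sum_{i\in A_1\cup\dots\cup A_{k-1}}M(i)-\sum_{i\in A_k}M(i).$$

The first sum is constant on $\mathcal P_1$. The remaining signed terms all take their lower values exactly when $P\in\mathcal P_2$. ∎

Let $I=\{c:x_c=\alpha\}$.

**Lemma 5:** Some distribution enforces $\mathcal P_3$.

**Proof:** If $|I|=1$, then $\mathcal P_3=\mathcal P_2$ and the uniform distribution serves. Otherwise let $M(i,j)$ be the expected score of a random order beginning with $i,j$. For $P\in\mathcal P_1$ and $i,j$ in classes of size $s$, it equals $M_=$ or $M_{\ne}$ according as their colors agree or differ. Again neither value depends on $P$.

Take $i,j$ in one such class and $l$ in another. Reversing the segment from $j$ to $l$ is a bijection from orders beginning with $i,j$ to orders beginning with $i,l$:

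$$(i,j,\dots,l,e,\dots)\longmapsto(i,l,\dots,j,e,\dots).$$

It replaces the pairs $ij,le$ by $il,je$. Since $i$ and $j$ have the same color, no class separates them, and a class that separates $l$ from $e$ separates at least one of the new pairs. Hence no $\partial_c$ decreases.

With probability $1/(n-2)$ the sample $l$ is last. Then $ij$ is simply replaced by $il$, so no $\partial_c$ decreases and cc rises by $1$. Typical orders are not truncated, so $M_{\ne}-M_=\ge(1-o(1))/n$.

Give the initial pair weight $2$ if both samples lie in one set $A_c$ with $c\in I$. Give it weight $0$ if they lie in two different such sets, and weight $1$ otherwise. The sum of $M(i,j)$ over all pairs is constant on $\mathcal P_1$. For $P\in\mathcal P_2$, the remaining signed terms all take their lower values exactly when $P\in\mathcal P_3$. ∎

## TEST GENES

It remains to enforce $\mathcal P_4$. Here $P\in\mathcal P_3$, so the anchors have known colors. We extract monomials by taking finite differences of a nonlinear function, an idea familiar from approximation by neural networks [8].

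A *run* is a maximal stretch of one color. If a gene has $r_c$ runs of color $c$, then

$$\mathrm{cc}=\sum_cr_c-1,\qquad\partial_c=2r_c-\mathbf 1[\text{first color is }c]-\mathbf 1[\text{last color is }c].\tag{3}$$

Let $e_c$ be the unit vectors of $\mathbb Z^k$. Put $v_c=e_c$ if $k\ge3$, and $v_c=(1,1)$ if $k=2$. Let $\Lambda$ be the lattice generated by the $v_c$. An *offset* is a vector $z\in\Lambda$ with $\|z\|_\infty\le5dH$.

Write out all $k^2$ two-letter color words in lexicographic order, and let $W$ consist of $d$ copies of this list. Thus $W$ begins with color $1$ and ends with color $k$. Put $\rho_c=\lfloor hx_c(1-x_c)\rfloor$. For each offset $z$, fix an order $S_z$ of the anchors that begins with the colors $W$, ends with color $k$, and has run vector $\rho+z$.

Such an order exists. After $W$ we need $hx_c(1-x_c)+o(h)$ further runs of color $c$, which is fewer than the remaining anchors of that color. For $k=2$ the two counts are equal. For $k\ge3$ each count is less than the sum of the others, because $1-x_{c'}>x_c$ whenever $c'\ne c$. So the runs can be placed on a circle with no two neighbors of the same color. We cut this circle after a run of color $k$ and append the result to $W$.

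A *test* $T$ consists of an offset $z$, distinct free samples $i_1,\dots,i_j$ with $1\le j\le d$, and two-letter words $\sigma_1,\dots,\sigma_j$. There are $n^{O(1)}$ tests. Each defines a random gene as follows:

1. Start from $S_z$.
2. For each $t$, insert $i_t$ between the two letters of the entry $\sigma_t$ in the $t$-th list of $W$.
3. Append the other free samples in uniformly random order.

Let $V_T(P)$ be the expected score of this gene.

Let $\chi=(\chi_1,\dots,\chi_j)$ be the colors of the inserted samples. Let the vector $R$ count the runs of each color that begin in the appended part. The joint law of $R$ and the last color depends only on $\chi$. For $w\in\mathbb Z^k$, let $\Phi_\chi(w)$ be the expected score computed from (3) with run vector $\rho+w+R$ and first color $1$.

Let $u_c$ and $U_c$ be the operators that add $e_c$ and $v_c$, respectively, to the argument of a function. Inserting color $y$ between colors $a$ and $b$ changes the run vector by the shift

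$$\langle ab\rangle_y=\begin{cases}1&\text{if }y\in\{a,b\},\\ u_y&\text{if }a\ne b\text{ and }y\notin\{a,b\},\\ u_au_y&\text{if }a=b\ne y.\end{cases}$$

Consequently

$$V_T(P)=\big(\langle\sigma_1\rangle_{\chi_1}\cdots\langle\sigma_j\rangle_{\chi_j}\Phi_\chi\big)(z).\tag{4}$$

For a *pattern* $\mathbf a=(a_1,\dots,a_j)\in\{1,\dots,k-1\}^j$, define $D_{\mathbf a}=\prod_t(1-U_{a_t})^2$.

**Lemma 6:** Fix distinct free samples $i_1,\dots,i_j$, a pattern $\mathbf a$, and $z\in\Lambda$ with $\|z\|_\infty\le4dH$. There is an explicit signed sum of $4^j$ functions $V_T$ that equals $\mathbf 1[\chi=\mathbf a]\cdot(D_{\mathbf a}\Phi_{\mathbf a})(z)$ on all of $\mathcal P_3$.

**Proof:** Let $k\ge3$ and let $a,b,c$ be distinct colors. Then

$$\langle aa\rangle_y-U_a\big(\langle ab\rangle_y+\langle ac\rangle_y-\langle bc\rangle_y\big)=\mathbf 1[y=a]\,(1-U_a)^2.$$

Indeed, the left side is $1-u_a(2-u_a)$ when $y=a$, and $u_au_y-u_au_y$ for every other $y$. For $k=2$ we use instead

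$$(1-U_1)\big(\langle12\rangle_y-\langle22\rangle_y\big)=\mathbf 1[y=1]\,(1-U_1)^2.$$

Multiply these identities over $t$, with $a=a_t$ and $y=\chi_t$, and apply both sides to $\Phi_\chi$ at $z$. By (4), each term on the left is $\pm V_T(P)$ for a test that does not depend on $P$. Its offset differs from $z$ by at most $d$ in each coordinate. ∎

The indicator in Lemma 6 also fixes the law of the noise, so its coefficient is a constant. We next show that this constant can be kept away from zero.

**Lemma 7:** For every pattern $\mathbf a$, some $z\in\Lambda$ with $\|z\|_\infty\le4dH$ satisfies $|(D_{\mathbf a}\Phi_{\mathbf a})(z)|\ge H^{-2d}$.

**Proof:** When the appended part is typical, $\rho_c+R_c=nx_c(1-x_c)+O(n^{0.6})$. Since $n^{0.6}=o(H)$, for bounded $w$ we have

$$\Phi_{\mathbf a}(Hw)=C+H\psi(w)+o(H),$$

where $C$ does not depend on $w$ and

$$\psi(w)=\min\Big(\sum_cw_c,\,2\Big)\ \text{ in setting A},\qquad\psi(w)=\sum_cw_c+2\min_{c\in I}w_c\ \text{ in setting B}.$$

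In setting B a color outside $I$ has $\Omega(n)$ more runs than the others, so it does not attain the minimum.

We first find $w\in\Lambda$ with $\|w\|_\infty\le2d$ and $|D_{\mathbf a}\psi(w)|\ge1$.

In setting A, take $w=e_1$ if $k\ge3$ and $w=0$ if $k=2$. At every other point in the expansion of $D_{\mathbf a}\psi(w)$, the function $\psi$ equals $2$. The coefficients sum to zero, so $D_{\mathbf a}\psi(w)=\psi(w)-2\le-1$.

In setting B, $D_{\mathbf a}$ annihilates the linear term. Let $d_c$ count the occurrences of $c$ in $\mathbf a$, and write $a=a_1$. Note that $|I|\ge2$ and that $d_c=0$ outside $I$. Take $w_a=-1$ and $w_c=-2d_c$ for $c\ne a$. The expansion involves the points $w+\xi$ with $0\le\xi_c\le2d_c$.

If $\xi_c<2d_c$ for some $c\ne a$, that coordinate is at most $-1$. The minimum then does not depend on $\xi_a$, and these terms cancel. In the remaining terms $\xi_c=2d_c$ for all $c\neq a$, and the minimum is $-\mathbf 1[\xi_a=0]$. Hence $D_{\mathbf a}\psi(w)=-2$.

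In both settings it follows that

$$\Big|\Big(\prod_t(1-U_{a_t}^H)^2\,\Phi_{\mathbf a}\Big)(Hw)\Big|\ge H/2.$$

Now $1-U^H=(1-U)(1+U+\dots+U^{H-1})$. So the quantity inside the absolute value is a sum of $H^{2j}$ values of $D_{\mathbf a}\Phi_{\mathbf a}$, all taken at points of $\Lambda$ of norm at most $4dH$. One of them has absolute value at least $H^{1-2j}/2\ge H^{-2d}$. ∎

**Lemma 8:** A distribution enforcing $\mathcal P_4$ can be found in randomized polynomial time, with success probability $1-o(1)$.

**Proof:** Replace each indicator of color $k$ by one minus the other indicators of that sample. Then $f$ is a constant $f_0$ plus a combination of $n^{O(1)}$ monomials $\mathbf 1[\chi=\mathbf a]$, each on distinct samples. The coefficients remain polynomially bounded.

Each required value of $\Phi_{\mathbf a}$ is the mean of a random variable of size $O(n)$ that we can sample. We can therefore estimate all of them to any inverse polynomial accuracy. By Lemma 7, for each pattern we find a $z$ with $|D_{\mathbf a}\Phi_{\mathbf a}(z)|\ge H^{-2d}/2$, and we know this coefficient to any inverse polynomial relative error.

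Dividing the sums of Lemma 6 by these estimates gives rational weights $\theta_T$ with $|\theta_T|\le K=n^{O(1)}$ and

$$\Big|\sum_T\theta_TV_T(P)-\big(f(P)-f_0\big)\Big|\le\tfrac14\qquad\text{for all }P\in\mathcal P_3.$$

Choose a test with probability proportional to $2K+\theta_T$ and generate its gene. Permutations of the free samples permute the tests and act transitively on $\mathcal P_3$. So $\sum_TV_T(P)$ is constant on $\mathcal P_3$, and the added $2K$ affects no comparison. Since $f$ is integer valued, the gap is at least $1/2$ before normalization and $n^{-O(1)}$ after it. ∎

**Proof of Theorem 3:** Let $\gamma\le1$ be an inverse polynomial lower bound on the gaps in Lemmas 3, 4, 5 and 8, and put $\eta=\gamma/(8n)$. Mix the four distributions in proportions $1:\eta:\eta^2:\eta^3$.

Compare $P\in\mathcal P_{i-1}\setminus\mathcal P_i$ with $P'\in\mathcal P_4$. The distributions before the $i$-th give them equal values. Before normalization, the $i$-th favors $P'$ by at least $\eta^{i-1}\gamma$. Since $0\le\varphi\le2n$, the later ones take back at most $4n\eta^i=\eta^{i-1}\gamma/2$. The mixture therefore favors $P'$ by at least $\eta^3\gamma/4$.

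Draw $m=n^{O(1)}$ genes independently from the mixture, and use ranks as expression values. By Hoeffding's inequality and a union bound over at most $k^n$ partitions, with probability $1-o(1)$ every $F(P)/m$ is within $\eta^3\gamma/10$ of its mean. Every feasible minimizer of $F$ then lies in $\mathcal P_4$. ∎

## DISCUSSION AND FUTURE WORK

GENEPART differs from ordinary graph partitioning in two ways: it selects genes, and it counts B&W changes. With neither feature, the objective is a sum of class costs and can be minimized in time $2^n(mn)^{O(1)}$ [3]. Under SETH, Theorem 1 shows that for $k\ge3$ equal classes either feature alone raises the base to $k$. In particular, when $k$ is part of the input, SETH rules out time $C^nm^{O(1)}$ for every constant $C$.

One case of the exponent is left open. For $k\ge3$ and $\alpha<1/k$, we do not know whether GENEPART with both criteria can be solved with base $\beta$. Lemma 1 does not carry over, because an optimal partition may accept more color changes than the reference coloring in exchange for fewer B&W changes.

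Our reduction uses polynomially many genes, but the degree of the polynomial grows with the clause width. It would be useful to know the best base when $m=O(n)$, and whether the algorithm and the reduction can be made deterministic. All of our bounds concern the worst case, so they do not limit how well branch-and-bound may prune on data with a strong class structure.
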